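\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[small]{caption}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SC}{\mathrm{S_{Cent}}}
\newcommand{\Cent}{\mathrm{Cent}^{\star}}
\newcommand{\Rad}{\mathrm{Rad_{cov}}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\rfull}{\rho_{\mathrm{full}}}

\title{\bfseries Tight Centroid Approximation under Box Validity\\ for Byzantine-Tolerant Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, a server combines $d$-dimensional updates from $n$ clients, up to $t$ of which may be Byzantine. The result should be close to the centroid of the non-faulty updates, and box validity asks that it also lie in their coordinate-parallel bounding box. Cambus, Melnyk, Milentijevi\'c and Schmid showed that the best centroid approximation ratio under box validity lies between $\Omega(\sqrt{\min\{n/t,d\}})$ and $2\sqrt{\min\{n,d\}}$, and left the gap open. We show that the ratio is $\Theta(\sqrt{\min\{n,d\}})$ for every $1\le t<n/2$, even if all clients must send a vector. In their model, we prove that it lies between $\sqrt{\min\{n-t,d\}+1}$ and $1+\sqrt{\min\{n-1,d\}}$. The upper bound is achieved by the trimmed mean, and both of its branches are sharp, including the additive $1$. In every fixed dimension, the optimal ratio is exactly $1+\sqrt d$ once $t$ is large. For large models, $d\ge\binom{n+1}{2}$, it is $1+\sqrt{n-1}-O(\sqrt n/t)$, and it is exactly $(n-t)\sqrt{n-t-1}/(n-2t)$ for $t$ up to about $\sqrt n$. The bounds carry over to synchronous peer-to-peer networks.
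\end{abstract}

\section{Introduction}

Federated learning~\cite{fedavg} trains a model on data that never leaves the clients. In each round, the clients send gradients or model parameters to a server, which usually averages them. One Byzantine client suffices to move this average anywhere, so a fault-tolerant server needs a different aggregation rule. With heterogeneous data the server cannot tell an attacker from a client with unusual data, and some error is unavoidable.

Two requirements on such a rule have been studied together. The first is a \emph{validity condition}, which confines the output to a region determined by the non-faulty vectors. Box validity~\cite{interval,centroid} uses their bounding box. It can be met with an honest majority in any dimension, whereas convex validity needs $n>(d+1)t$~\cite{mendes}. The second is \emph{centroid approximation}~\cite{centroid}, which compares the distance from the output to the non-faulty average with the error that is unavoidable on the given input.

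Cambus, Melnyk, Milentijevi\'c and Schmid~\cite{source} studied the best approximation ratio under weak, strong, box and convex validity. Their main result concerns box validity, where they place the ratio between
\begin{equation}\label{eq:old}
\sqrt{\tfrac12\min\bigl\{\bigl\lfloor\tfrac{n-t}{t}\bigr\rfloor,d\bigr\}}
\qquad\text{and}\qquad
2\sqrt{\min\{n,d\}},
\end{equation}
and leave the gap as an open question.\footnote{We quote Lemmas 3.9 and 3.11 of~\cite{source}. The abstract and overview table of that paper print the lower bound as $\min\{(n-t)/t,\sqrt d\}$. That form cannot hold: for $t=1$, $d\ge n^2$ and large $n$, it exceeds the upper bound.} In this work, we determine the order of the ratio for all parameters, and its exact value in several regimes.

\subsection{The cost of box validity}

The gap in~\eqref{eq:old} is widest in a standard setting for federated learning, with a large model and a constant fraction of Byzantine clients. There, the lower bound is a constant and the upper bound is $2\sqrt n$. Under the weaker strong validity condition, ratio $2$ is achievable~\cite{source}. It was therefore open whether box validity costs more than a constant factor in this setting.

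We show that it does, and that the trimmed mean is essentially the best box-valid rule. For example, take $n=100$, $t=33$ and $d\ge 5050$. The known results place the optimal ratio between $2$ and $20$. Our results place it between $10.48$ and $10.95$.

\subsection{Contributions}

Let $\rho(n,t,d)$ be the optimal ratio under box validity. Our first main contribution is the pair of bounds
\[
\sqrt{\min\{n-t,d\}+1}\;\le\;\rho(n,t,d)\;\le\;1+\sqrt{\min\{n-1,d\}}
\]
for all $1\le t<n/2$ and $d\ge1$. The upper bound halves the leading constant in~\eqref{eq:old}, and the lower bound improves~\eqref{eq:old} by a factor of up to $\Theta(\sqrt n)$. This lower bound uses Byzantine clients that stay silent, as the model of~\cite{source} permits. We show that the order of the ratio does not depend on this feature: if all $n$ vectors arrive, the ratio is still at least $\sqrt{nd}/(\sqrt n+\sqrt d)\ge\frac12\sqrt{\min\{n,d\}}$.

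Our second main contribution is that both branches of the upper bound are sharp. For every $d$ and all sufficiently large $t$, the ratio equals $1+\sqrt d$. For $d\ge\binom{n+1}2$ and $t\ge4$, it is at least $1+\sqrt{n-1-3n/t}$. For such $d$ we also find the exact ratio when $t$ is at most about $\sqrt n$. Thus, for large models, the ratio is $\sqrt n+o(1)$ if $t/\sqrt n\to0$, and $\sqrt n+1-o(1)$ if $t/\sqrt n\to\infty$.

These results give $\rho=(1+o(1))\sqrt{\min\{n,d\}}$ as $\min\{n,d\}\to\infty$, provided that $d\le n-t$, or $t=o(n)$, or $d/n\to\infty$. We do not determine the leading constant throughout the remaining range, where $t=\Theta(n)$ and $n-t<d=O(n)$. For $t<n/3$, our bounds differ there by a factor of at most $\sqrt{3/2}+o(1)$.

\subsection{Related Work}

Cambus and Melnyk~\cite{centroid} introduced centroid approximation for approximate agreement. They proved a $2\sqrt d$ upper bound for their Box algorithm and for the trimmed mean algorithm of El-Mhamdi et al.~\cite{jungle}, by showing that both stay in the bounding box of the candidate centroids. We keep these algorithms and sharpen their analysis. Cambus et al.~\cite{source} moved the question to the client/server setting and proved~\eqref{eq:old}. From them we take the idea of forcing the output to the origin with inputs in which few clients are non-zero in each coordinate. Their construction uses disjoint groups of $t$ clients, so it has at most $n/t$ useful coordinates. We let the groups overlap and control the covering radius by a spectral norm. To choose the groups, we use classical block designs and the theorem of Marcus, Spielman and Srivastava~\cite{mss} that solved the Kadison--Singer problem.

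An analogous approximation measure has been studied for the geometric median~\cite{geomed}. More recent work introduces validity conditions based on minimum enclosing balls, compares them with box and convex validity~\cite{practical}, and applies them to approximate agreement~\cite{ballvalidity}. We are not aware of a previous improvement of~\eqref{eq:old}.

The trimmed mean has also been analyzed under statistical assumptions~\cite{yin}, and relative to the variance of the non-faulty vectors~\cite{mixing}. The latter guarantee is dimension-free. This is consistent with our lower bounds, because the covering radius can be much smaller than the spread of the non-faulty vectors.

\section{Model and Definitions}

We use the model of~\cite{source}. There are $n$ clients and one trusted server, and communication is synchronous. At most $t$ clients are Byzantine. We assume only $1\le t<n/2$, and we write
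\[
h=n-t .
\]
Each non-faulty client sends its vector in $\R^d$ to the server. A Byzantine client sends an arbitrary vector or nothing. The server thus receives vectors $v_1,\dots,v_m$, where $m=h+s$ and $0\le s\le t$. At most $s$ of them are Byzantine.

Vector norms are Euclidean and matrix norms are spectral. We write $v[j]$ for coordinate $j$ of $v$, $u_j$ for the $j$-th unit vector, $\one$ for the all-ones vector, and $\one_A$ for the indicator vector of a set $A$. Let $P_N=\Id-\frac1N\one\one^\top$ be the orthogonal projection of $\R^N$ onto $\one^\perp$. If $N\ge2$ and $A$ is a uniformly random $k$-subset of $[N]$, then
\begin{equation}\label{eq:subset}
\|P_N\one_A\|^2=\frac{k(N-k)}{N},\qquad
\E\,P_N\one_A=0,\qquad
\E\,(P_N\one_A)(P_N\one_A)^\top=\frac{k(N-k)}{N(N-1)}\,P_N .
\end{equation}
The last matrix is invariant under permutations and annihilates $\one$. It is therefore a multiple of $P_N$, and the trace gives the factor.

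\subsection{Centroid approximation}

For non-empty $I\subseteq[m]$, let $\bar v_I=\frac1{|I|}\sum_{i\in I}v_i$. The centroid of the non-faulty vectors is denoted $\Cent$.

\begin{definition}[Candidate centroids~\cite{centroid,source}]
Let $\SC=\{\bar v_I: I\subseteq[m],\ |I|=h\}$. The radius of the smallest ball containing $\SC$ is $\Rad$. The \emph{centroid hyperbox} $\CH$ is the coordinate-parallel bounding box of $\SC$.
\end{definition}

The point $\Cent$ is the average of $\bar v_I$ over all $h$-subsets $I$ of the non-faulty clients. Hence it lies in the convex hull of $\SC$.

\begin{definition}[Centroid approximation~\cite{centroid,source}]
An algorithm computes an \emph{$\alpha$-approximation} if its output $z$ satisfies $\|z-\Cent\|\le\alpha\cdot\Rad$ in every execution.
\end{definition}

\subsection{Box validity}

\begin{definition}[Box validity]
An algorithm satisfies \emph{box validity} if, in every coordinate, its output lies between the smallest and the largest non-faulty value.
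\end{definition}

\begin{definition}[Optimal ratio]
We write $\rho=\rho(n,t,d)$ for the infimum of all $\alpha$ such that some box-valid algorithm computes an $\alpha$-approximation. We define $\rfull=\rfull(n,t,d)$ in the same way, but consider only executions with $m=n$.
\end{definition}

Clearly $\rfull\le\rho$. We prove all upper bounds for $\rho$, using the following rule.

\begin{definition}[Trimmed mean]
In each coordinate, the \emph{trimmed mean} discards the $s$ smallest and the $s$ largest received values and averages the remaining $h-s\ge1$ values.
\end{definition}

\section{Centroid approximation under box validity}

We first analyze the centroid hyperbox and derive the upper bounds. We then prove lower bounds for all parameters, and sharpen them for small and for large models. The section ends with the peer-to-peer setting. The following theorem collects the results, and Table~\ref{tab:overview} shows where the main bounds are proved.

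\begin{theorem}\label{thm:main}
Let $1\le t<n/2$ and $d\ge1$.
\begin{enumerate}
\item[(i)] We have
\[
\sqrt{\min\{n-t,d\}+1}\le\rho\le1+\sqrt{\min\{n-1,d\}}
\qquad\text{and}\qquad
\rfull\ge\frac{\sqrt{nd}}{\sqrt n+\sqrt d}.
\]
\item[(ii)] For every $d$ there is a number $t_0(d)$ such that $\rho=1+\sqrt d$ whenever $t\ge t_0(d)$.
\item[(iii)] Let $d\ge\binom{n+1}2$. Then $\rfull\ge\sqrt n$. If $t\ge4$, then $\rfull\ge1+\sqrt{n-1-3n/t}$. If $t\sqrt{n-t-1}\le n-2t$, then
\[
\rho=\rfull=\frac{(n-t)\sqrt{n-t-1}}{n-2t}.
\]
\end{enumerate}
All upper bounds are achieved by the trimmed mean.
\end{theorem}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
parameters & lower bound & upper bound & Lemmas\\
\midrule
all, previous work~\cite{source} & $\sqrt{\min\{\lfloor h/t\rfloor,d\}/2}$ & $2\sqrt{\min\{n,d\}}$ & \\
\midrule
all & $\sqrt{\min\{h,d\}+1}$ & $1+\sqrt{\min\{n-1,d\}}$ & \ref{lem:silent}, \ref{lem:ub}\\
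all$^\dagger$ & $\sqrt{nd}/(\sqrt n+\sqrt d)$ & $1+\sqrt{\min\{n-1,d\}}$ & \ref{lem:full}, \ref{lem:ub}\\
$t\ge t_0(d)$ & $1+\sqrt d$ & $1+\sqrt d$ & \ref{lem:exactd}, \ref{lem:ub}\\
large $d$, $t\ge4$\,$^\dagger$ & $1+\sqrt{n-1-3n/t}$ & $1+\sqrt{n-1}$ & \ref{lem:many}, \ref{lem:ub}\\
large $d$, $t\sqrt{h-1}\le h-t$\,$^\dagger$ & $h\sqrt{h-1}/(h-t)$ & $h\sqrt{h-1}/(h-t)$ & \ref{lem:few}, \ref{lem:ubfew}\\
\bottomrule
\end{tabular}
\caption{Bounds on the optimal ratio under box validity. Here $h=n-t$, and large $d$ means $d\ge\binom{n+1}2$. The new bounds marked $\dagger$ also hold when no client is silent.}
\label{tab:overview}
\end{table}

\subsection{Approximation guarantees given by the centroid hyperbox}

The earlier analyses bound the diagonal of $\CH$. We measure distances from the center of the covering ball instead.

\begin{lemma}\label{lem:box}
Suppose that the affine hull of $\SC$ has dimension $k$. Then every $z\in\CH$ satisfies $\|z-\Cent\|\le(1+\sqrt k)\,\Rad$.
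\end{lemma}
\begin{proof}
Let $c$ be the center of the smallest ball containing $\SC$. It lies in the affine hull of $\SC$, since otherwise projecting it onto this hull would give a smaller ball. Let $\Pi$ be the orthogonal projection onto the $k$-dimensional linear space parallel to the hull. For $y\in\SC$ and $j\in[d]$,
\[
|y[j]-c[j]|=|\langle y-c,\Pi u_j\rangle|\le\Rad\cdot\|\Pi u_j\| .
\]
The value $z[j]$ lies between two such values $y[j]$, so it obeys the same bound. Summing the squares gives
\[
\|z-c\|^2\le\Rad^2\sum_{j=1}^d\|\Pi u_j\|^2=\Rad^2\cdot\operatorname{tr}\Pi=k\cdot\Rad^2 .
\]
Finally, $\|c-\Cent\|\le\Rad$, because $\Cent$ lies in the convex hull of $\SC$.
\end{proof}

\begin{lemma}[Upper bound for box validity]\label{lem:ub}
The trimmed mean satisfies box validity and computes a $(1+\sqrt{\min\{n-1,d\}})$-approximation.
\end{lemma}
\begin{proof}
That the output $z$ is box-valid and lies in $\CH$ is known~\cite{centroid}; we recall the argument. Let $a_1\le\dots\le a_m$ be the values in coordinate $j$, so that $z[j]$ is the average of $a_{s+1},\dots,a_h$. One of the $s+1$ smallest values is non-faulty, and so is one of the $s+1$ largest. This gives box validity. Moreover, $z[j]$ is at least the average of $a_1,\dots,a_h$ and at most the average of $a_{s+1},\dots,a_m$. Thus $z\in\CH$.

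The set $\SC$ lies in the affine hull of at most $n$ vectors of $\R^d$. So Lemma~\ref{lem:box} applies with $k\le\min\{n-1,d\}$.
\end{proof}

The Box algorithm of~\cite{centroid} also outputs a point of $\CH$, so it has the same guarantee. For small $t$, the trimmed mean does better. The Cauchy--Schwarz step in the next proof is the classical bound on the mean of a subsample, see~\cite{mallows}.

\begin{lemma}[Upper bound for few faults]\label{lem:ubfew}
The trimmed mean computes an $\frac{h\sqrt{h-1}}{h-t}$-approximation.
\end{lemma}
\begin{proof}
By convexity, it suffices to bound $\|z-\bar v_I\|$ for every $h$-subset $I$ of $[m]$. If $s=0$, then $z=\bar v_I$. Otherwise let $g=h-s$, and let $J$ be a uniformly random $g$-subset of $I$.

Fix a coordinate $j$. Let $a_1\le\dots\le a_m$ be all values in this coordinate, and let $b_1\le\dots\le b_h$ be the values of the clients in $I$. Then $b_i\le a_{i+s}\le b_{i+s}$ for $1\le i\le g$. Hence $z[j]$ lies between the smallest and the largest possible value of $\bar v_J[j]$. With $x=(v_i[j])_{i\in I}$, we have $\bar v_J[j]-\bar v_I[j]=\langle x,P_h\one_J\rangle/g$. By the Cauchy--Schwarz inequality and~\eqref{eq:subset},
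\[
\max_J\,\langle x,P_h\one_J\rangle^2\le\|P_hx\|^2\,\|P_h\one_J\|^2=(h-1)\,\E\langle x,P_h\one_J\rangle^2 .
\]
Summing over the coordinates gives $\|z-\bar v_I\|^2\le(h-1)\,\E\|\bar v_J-\bar v_I\|^2$.

The set $J\cup([m]\setminus I)$ has $h$ elements. Its centroid $Y$ is thus a random point of $\SC$, and it equals $\frac gh\bar v_J$ plus a fixed vector. With $c$ the center of the covering ball,
\[
\frac{g^2}{h^2}\,\E\|\bar v_J-\bar v_I\|^2=\E\|Y-\E Y\|^2\le\E\|Y-c\|^2\le\Rad^2 .
\]
The claim follows since $g\ge h-t$.
\end{proof}

\subsection{Lower bounds for centroid approximation}

We describe an input layout by the matrix $X$ whose rows are the received vectors. For a set $T$ of rows, let $\sigma(T)=X^\top\one_T$ be their sum. The next lemma isolates the indistinguishability argument of~\cite[Lemmas 3.10 and 3.11]{source} and adds a spectral bound on the radius.

\begin{lemma}[Sparse layouts]\label{lem:sparse}
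Let $1\le s\le t$ and $m=h+s$. Let $X$ be a real matrix with $m$ rows and at most $d$ columns, with at most $s$ non-zero entries in each column. Suppose that all sums $\sigma(T)$ with $|T|=s$ lie in a ball of radius $R>0$. Then, for every $h$-subset $I$ of $[m]$,
\[
\rho\ge\|\sigma(I)\|/R .
\]
If $s=t$, the same bound holds for $\rfull$. The assumption on $R$ holds whenever
\begin{equation}\label{eq:spectral}
R\ge\|P_mX\|\sqrt{sh/m}.
\end{equation}
\end{lemma}
\begin{proof}
Pad $X$ with zero columns to $d$ columns. Let $t-s$ Byzantine clients stay silent, and let the other $m$ clients send the rows of $X$. Any $h$ of the senders could be the non-faulty clients, and the server sees the same messages in all these executions. For each coordinate, there are $h$ senders with value $0$ in it. A box-valid algorithm must therefore output the origin.

The candidate centroids are $(\sigma([m])-\sigma(T))/h$ with $|T|=s$, so $\Rad\le R/h$. If $I$ is the set of non-faulty clients, the error is $\|\sigma(I)\|/h$. This proves the bound, and no client is silent if $s=t$. For the last claim, observe that
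\[
\bigl\|\sigma(T)-\tfrac sm\sigma([m])\bigr\|=\|(P_mX)^\top P_m\one_T\|\le\|P_mX\|\sqrt{sh/m}.\qedhere
\]
\end{proof}

The proof uses box validity only in coordinates where all non-faulty values coincide. All lower bounds below thus hold for every algorithm that respects unanimity in each coordinate. They also hold for randomized algorithms that do so with probability one.

Our first bound applies the layout of~\cite{source} with groups of size one, while the other Byzantine clients stay silent.

\begin{lemma}[Lower bound for box validity]\label{lem:silent}
Let $k=\min\{h,d\}$. Then $\rho\ge2$ if $k=1$, and $\rho\ge k/\sqrt{k-1}$ if $k\ge2$. In both cases, $\rho\ge\sqrt{k+1}$.
\end{lemma}
\begin{proof}
Take $s=1$. Let the rows be $u_1,\dots,u_k$ and $h+1-k\ge1$ zero vectors. If $I$ omits one zero row, then $\|\sigma(I)\|=\sqrt k$. For $k=1$, the rows lie in a ball of radius $1/2$. For $k\ge2$, they lie within distance $\sqrt{1-1/k}$ of $\frac1k(u_1+\dots+u_k)$. Now apply Lemma~\ref{lem:sparse}.
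\end{proof}

When all clients send a vector, the covering ball has to contain the sums of all sets of $t$ rows. We then use overlapping groups of $t$ clients, chosen by the following result.

\begin{theorem}[{Marcus, Spielman and Srivastava~\cite[Theorem 1.4]{mss}}]\label{thm:mss}
Let $\varepsilon>0$, and let $w_1,\dots,w_d$ be independent, finitely supported random vectors in $\mathbb C^k$. Suppose that $\sum_j\E\,w_jw_j^*=\Id$ and that $\E\|w_j\|^2\le\varepsilon$ for all $j$. Then $\|\sum_jw_jw_j^*\|\le(1+\sqrt\varepsilon)^2$ with positive probability.
\end{theorem}

\begin{lemma}[Lower bound without silent clients]\label{lem:full}
For all $1\le t<n/2$ and $d\ge1$,
\[
\rfull\ge\frac{\sqrt n}{1+\sqrt{(n-1)/d}}\ge\frac{\sqrt{nd}}{\sqrt n+\sqrt d}.
\]
\end{lemma}
\begin{proof}
Let $A_1,\dots,A_d$ be $t$-subsets of $[n]$, and let $X$ have columns $\one_{A_j}$. For a uniformly random $h$-subset $I$ of $[n]$, equation~\eqref{eq:subset} gives
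\begin{equation}\label{eq:overlap}
\E\,|A_j\cap I|^2=\Bigl(\frac{th}n\Bigr)^2+\frac{th}{n(n-1)}\cdot\frac{th}{n}=\frac{t^2h^2}{n(n-1)} .
\end{equation}
So some $I$ has $\|\sigma(I)\|^2\ge d\,t^2h^2/(n(n-1))$. Lemma~\ref{lem:sparse}, with $s=t$ and the radius from~\eqref{eq:spectral}, yields
\begin{equation}\label{eq:zeroone}
\rfull^2\ge\frac{d\,th}{(n-1)\,\|P_nX\|^2}.
\end{equation}

Now choose the sets $A_j$ independently and uniformly, and let
\[
w_j=\sqrt{\frac{n(n-1)}{d\,th}}\;P_n\one_{A_j}.
\]
By~\eqref{eq:subset}, $\|w_j\|^2=(n-1)/d$ and $\sum_j\E\,w_jw_j^\top=P_n$, which is the identity on $\one^\perp$. Theorem~\ref{thm:mss}, applied in this subspace, provides sets $A_j$ with
\[
\|P_nX\|^2=\frac{d\,th}{n(n-1)}\Bigl\|\sum_jw_jw_j^\top\Bigr\|\le\frac{d\,th}{n(n-1)}\Bigl(1+\sqrt{\tfrac{n-1}d}\Bigr)^2 .
\]
Substituting this into~\eqref{eq:zeroone} completes the proof.
\end{proof}

This bound has the optimal leading constant when $d/n$ tends to $0$ or to $\infty$. For special values of $n$ and $t$, classical designs give the optimal constant in every dimension. Suppose that there are $n$ subsets of $[n]$ of size $t$ that cover every pair equally often, that is, a symmetric design. Its incidence matrix satisfies $P_nXX^\top P_n=\frac{th}{n-1}P_n$. Deleting columns does not increase $\|P_nX\|$, so~\eqref{eq:zeroone} with $\min\{n,d\}$ columns gives $\rfull\ge\sqrt{\min\{n,d\}}$. The hyperplanes of projective spaces over $\mathbb F_3$ provide infinitely many such cases with $n=3t+1$.

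\subsection{Tight bounds for small models}

We next show that the additive $1$ in $1+\sqrt d$ is necessary. Affine planes give this with few clients.

\begin{lemma}[Lower bound from affine planes]\label{lem:plane}
Let $q\ge\sqrt d$ be a prime power. If $t\ge q+1$ and $h\ge q^2+q$, then $\rho\ge(1+1/q)\sqrt d$. In particular, $\rho=1+\sqrt d$ if also $d=q^2$.
\end{lemma}
\begin{proof}
The plane $\mathbb F_q^2$ has $q^2+q$ lines. Each point lies on $q+1$ lines, and any two points lie on exactly one common line. Let the columns of $X$ correspond to $d$ of the points. Take one incidence row for each line, and $s=q+1$ zero rows. With $m_0=(q+1)^2$ the number of rows,
\[
X^\top P_{m_0}X=q\,\Id+\one\one^\top-\frac{(q+1)^2}{m_0}\one\one^\top=q\,\Id .
\]
Since $s(m_0-s)/m_0=q$, the computation behind~\eqref{eq:spectral} puts all sums of $s$ rows in a ball of radius $q$. Add zero rows until there are $h+s$ rows. This creates no new sums, because $s$ zero rows were already present. If $I$ omits $s$ zero rows, then $\|\sigma(I)\|=(q+1)\sqrt d$. Now apply Lemma~\ref{lem:sparse}.
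\end{proof}

By the prime number theorem, one can choose $q=(1+o(1))\sqrt d$. Hence, for every fixed $\varepsilon>0$, we have $\rho=1+\sqrt d-o(1)$ as $d\to\infty$, provided that $t\ge(1+\varepsilon)\sqrt d$ and $n-t\ge(1+\varepsilon)d$. With more faults, the upper bound is attained exactly in every dimension.

\begin{lemma}[Exact ratio in fixed dimension]\label{lem:exactd}
For every $d$ there is a number $t_0(d)$ such that $\rho=1+\sqrt d$ for all $t\ge t_0(d)$ and $n>2t$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ub}, we only need the lower bound. Lemma~\ref{lem:silent} covers $d=1$. For $d\ge2$, put
\[
k=\lfloor\sqrt d\rfloor,\qquad
\beta=\frac{k(d-1)}{d-k}=k+\frac{k(k-1)}{d-k},\qquad
\eta=\sqrt d+1-\beta .
\]
Since $k^2\le d$, we have $k\le\beta\le k+1$. If $d$ is a square, then $\beta=k+1$ and $\eta=0$. Otherwise $k<\sqrt d<k+1$, and so $0<\eta<2$. We will also use the identity $\beta(d/k-1)=d-1$.

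\emph{The layout.} Let $\ell$ be a large integer, to be chosen depending only on $d$. Let $p=\ell\binom{d-1}{k-1}$ and $N=\ell\binom dk=pd/k$. For every $k$-subset $B$ of $[d]$, take $\ell$ copies of the row $\frac{\beta}{kp}\one_B$. We call these $N$ rows block rows. If $\eta=0$, let $s=p$. If $\eta>0$, add one extra row $\frac\eta d\one$ and let $s=p+1$. Each column now has $s$ non-zero entries.

Set $t_0(d)=N$. For $t\ge N$, we have $s\le t$ and $h\ge N+1$. We can thus fill up to $h+s$ rows with at least $s$ zero rows. If $I$ omits $s$ zero rows, then $\sigma(I)=(\beta/k+\eta/d)\one$, and
\[
\|\sigma(I)\|=\frac{\beta d/k+\eta}{\sqrt d}=\frac{d+\sqrt d}{\sqrt d}=1+\sqrt d .
\]
By Lemma~\ref{lem:sparse}, it remains to show that every sum of $s$ rows is within distance $1$ of the unit vector $c=\one/\sqrt d$.

\emph{The covering ball.} Let $T$ be a set of $s$ rows. Suppose that it contains a set $T'$ of $\theta p$ block rows and $e\in\{0,1\}$ extra rows. The component of $\sigma(T)$ along $c$ is $(\theta\beta+e\eta)/\sqrt d$.

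For the orthogonal component, let $M$ be the $N\times d$ incidence matrix of the blocks. The matrix $M^\top M$ has diagonal entries $p$ and off-diagonal entries $p(k-1)/(d-1)$. Hence $\|MP_d\|^2=p(d-k)/(d-1)=pk/\beta$. All column sums of $M$ are equal, so $P_dM^\top=P_dM^\top P_N$. Therefore
\[
\|P_d\,\sigma(T)\|^2=\frac{\beta^2}{k^2p^2}\,\|P_dM^\top P_N\one_{T'}\|^2
\le\frac{\beta^2}{k^2p^2}\cdot\frac{pk}\beta\cdot\theta p\Bigl(1-\frac{\theta k}d\Bigr)
=\frac{\beta\theta(d/k-\theta)}d .
\]
Adding the two components gives
\[
d\,\|\sigma(T)-c\|^2\le\Phi_e(\theta):=\beta\theta(d/k-\theta)+\bigl(\theta\beta+e\eta-\sqrt d\bigr)^2 .
\]
The quadratic $\Phi_e$ is convex, since $\beta\ge1$. Its values at $0$ and $1$ satisfy
\[
\Phi_e(0)=(\sqrt d-e\eta)^2\le d,\qquad
\Phi_1(1)=d,\qquad
\Phi_0(1)=d-1+(1-\eta)^2\le d .
\]
Hence $\Phi_e(\theta)\le d$ for $0\le\theta\le1$. The only other possible case is $\eta>0$, $e=0$ and $\theta=1+1/p$. In this case $\Phi_0(1)<d$. Since $\Phi_0$ does not depend on $\ell$, we have $\Phi_0(1+1/p)\le d$ once $\ell$ is large enough.
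\end{proof}

\subsection{Tight bounds for large models}

We now assume $d\ge\binom{n+1}2$, as is typical when a moderate number of clients train a neural network. No client is silent in this part. In this regime, we may specify a layout by a distribution over columns.

\begin{lemma}\label{lem:cara}
Let $x$ be a finitely supported random vector in $\R^n$ that always has at most $t$ non-zero entries. There is a matrix $X$ with $n$ rows and at most $\binom{n+1}2$ columns, each with at most $t$ non-zero entries, such that $XX^\top=\E\,xx^\top$. In particular, $\|X^\top y\|^2=\E\langle x,y\rangle^2$ for all $y\in\R^n$.
\end{lemma}
\begin{proof}
The symmetric $n\times n$ matrices form a space of dimension $\binom{n+1}2$. By Carath\'eodory's theorem for cones, $\E\,xx^\top=\sum_j\lambda_jx_jx_j^\top$ with at most this many terms, where $\lambda_j\ge0$ and each $x_j$ is a value of $x$. Take the columns $\sqrt{\lambda_j}\,x_j$.
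\end{proof}

\begin{lemma}[Lower bounds for large models]\label{lem:few}
Let $d\ge\binom{n+1}2$. Then $\rfull\ge\sqrt n$. If $t\sqrt{h-1}\le h-t$, then $\rho=\rfull=\frac{h\sqrt{h-1}}{h-t}$.
\end{lemma}
\begin{proof}
Fix $I=[h]$. First apply Lemma~\ref{lem:cara} to $x=\one_A$, where $A$ is a uniformly random $t$-subset of $[n]$. By~\eqref{eq:subset}, $\|P_nX\|^2=\frac{th}{n(n-1)}$. As in~\eqref{eq:overlap}, $\|\sigma(I)\|^2=\frac{t^2h^2}{n(n-1)}$. Lemma~\ref{lem:sparse} with~\eqref{eq:spectral} gives $\rfull^2\ge n$.

For the second claim, let $A$ be a uniformly random $t$-subset of $I$ instead. Then $\|\sigma(I)\|=t$. Let $T$ be a $t$-subset of $[n]$ with $|T\cap I|=j$. By~\eqref{eq:subset},
\[
\bigl\|\sigma(T)-\tfrac th\sigma(I)\bigr\|^2=\E\Bigl(|A\cap T|-\frac{t^2}h\Bigr)^2
=\frac{t(h-t)}{h(h-1)}\cdot\frac{j(h-j)}h+\frac{t^2(t-j)^2}{h^2}.
\]
This is convex in $j$, since $t\ge(h-t)/(h-1)$. It equals $t^4/h^2$ at $j=0$ and $\frac{t^2(h-t)^2}{h^2(h-1)}$ at $j=t$. By assumption, the second value is at least the first. So Lemma~\ref{lem:sparse} applies with $R=\frac{t(h-t)}{h\sqrt{h-1}}$ and gives $\rfull\ge\frac{h\sqrt{h-1}}{h-t}$. Lemma~\ref{lem:ubfew} gives the matching upper bound on $\rho$.
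\end{proof}

To gain the additive $1$, the non-faulty centroid has to lie near the point of the covering ball that is farthest from the origin. We achieve this by making the non-faulty values slightly larger on average than the Byzantine ones, while keeping the spectral norm under control.

\begin{lemma}[Lower bound for many faults]\label{lem:many}
If $d\ge\binom{n+1}2$ and $t\ge4$, then $\rfull\ge1+\sqrt{n-1-3n/t}$.
\end{lemma}
\begin{proof}
Since $n/(h+1)\le2$, $t\ge4$ and $n>2t$, we have
\begin{equation}\label{eq:mu}
\begin{aligned}
\frac{nh}t\Bigl(\frac{(t-1)^2}{t(h+1)}-\frac1n\Bigr)
&=n\Bigl(1-\frac1t\Bigr)^2\Bigl(1-\frac1{h+1}\Bigr)-\frac nt+1\\
&\ge n+1-\frac{3n}t-\frac n{h+1}\;\ge\; n-1-\frac{3n}t\;>\;0 .
\end{aligned}
\end{equation}
Split the clients into the groups $I=[h]$ and $B=[n]\setminus I$, and define
\[
\mu=\sqrt{\frac{(t-1)^2}{t(h+1)}-\frac1n},\qquad
\delta=\sqrt{\frac n{th}},\qquad
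\mu_I=\mu+\frac{t\delta}n,\qquad
\mu_B=\mu-\frac{h\delta}n .
\]
Let $F(y)=y/(1+y)$. For each group $G\in\{I,B\}$, put
\[
y_G=\frac t{t-1}\,\mu_G^2,\qquad a_G=\bigl\lceil\,|G|\,F(y_G)\bigr\rceil\le|G| .
\]
Independently for the two groups, choose a uniformly random $a_G$-subset of $G$. Let $x$ equal $|G|\mu_G/a_G$ on this subset and $0$ on the rest of $G$. If $\mu_G=0$, let $x$ vanish on $G$. In either case, the entries of $x$ on $G$ always have average $\mu_G$.

\emph{Sparsity.} We have $(h\mu_I^2+t\mu_B^2)/n=\mu^2+1/n$, and hence $(hy_I+ty_B)/n=\frac{t-1}{h+1}$. Since $F$ is concave,
\[
a_I+a_B<2+hF(y_I)+tF(y_B)\le2+nF\Bigl(\frac{t-1}{h+1}\Bigr)=t+1 .
\]
So $x$ has at most $t$ non-zero entries. Let $X$ be the matrix given by Lemma~\ref{lem:cara}.

\emph{The covering ball.} Let $Q_G$ be the orthogonal projection onto the vectors that are supported on $G$ and sum to zero. By~\eqref{eq:subset}, the covariance matrix of $x$ is $\lambda_IQ_I+\lambda_BQ_B$. Here $\lambda_G=0$ if $\mu_G=0$, and otherwise
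\[
\lambda_G=\frac{|G|}{|G|-1}\,\mu_G^2\,\frac{|G|-a_G}{a_G}\le\frac{|G|}{|G|-1}\cdot\frac{\mu_G^2}{y_G}\le1,
\]
where the last step uses $|G|\ge t$. Moreover, $\E x=\mu\one+w$, where $w=\delta P_n\one_I$ is a unit vector that is constant on each group. Hence
\[
P_nXX^\top P_n=ww^\top+\lambda_IQ_I+\lambda_BQ_B .
\]
The three terms have mutually orthogonal ranges, so $\|P_nX\|\le1$. By~\eqref{eq:spectral}, we can take $R=\sqrt{th/n}=1/\delta$.

Finally, $\langle x,\one_I\rangle=h\mu_I$ always holds, so $\|\sigma(I)\|=h\mu_I$. Lemma~\ref{lem:sparse} gives
\[
\rfull\ge h\mu_I\delta=1+\mu\sqrt{nh/t},
\]
and the claim follows from~\eqref{eq:mu}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Part (i) consists of Lemmas~\ref{lem:ub}, \ref{lem:silent} and~\ref{lem:full}. Part (ii) is Lemma~\ref{lem:exactd}, and part (iii) consists of Lemmas~\ref{lem:few} and~\ref{lem:many}.

\subsection{Federated learning in peer-to-peer networks}

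The reduction of~\cite{source} transfers our bounds to exact agreement in a synchronous, fully connected network with $t<n/3$. For the upper bounds, the clients run an interactive consistency protocol~\cite{pease}. All non-faulty clients then hold the same list, which contains every non-faulty vector and at most one vector per Byzantine client. Each client outputs the trimmed mean of this list. Lemmas~\ref{lem:ub} and~\ref{lem:ubfew} apply, with $\Rad$ computed from the list.

For the lower bounds, consider a layout from Lemma~\ref{lem:sparse}. Let $t-s$ clients stay silent, and let the other $m$ clients follow the protocol with the rows of $X$ as inputs. This run is consistent with any $h$ of them being the non-faulty clients. Any two such sets intersect, so all $m$ clients decide on the same vector. Box validity forces this vector to be the origin, and the rest of the argument is unchanged.

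\begin{thebibliography}{99}

\bibitem{mixing}
Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan.
Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity.
In \emph{AISTATS}, pages 1232--1300, 2023.

\bibitem{centroid}
M.~Cambus and D.~Melnyk.
Centroid approximation with multidimensional approximate agreement protocols.
In \emph{Stabilization, Safety, and Security of Distributed Systems}, pages 93--110, 2026. arXiv:2306.12741.

\bibitem{geomed}
M.~Cambus, D.~Melnyk, T.~Milentijevi\'c, and S.~Schmid.
Approximate agreement algorithms for Byzantine collaborative learning.
arXiv:2504.01504, 2025.

\bibitem{source}
M.~Cambus, D.~Melnyk, T.~Milentijevi\'c, and S.~Schmid.
Centroid approximation for Byzantine-tolerant federated learning.
arXiv:2506.15264, 2025.

\bibitem{practical}
M.~Cambus, D.~Melnyk, T.~Milentijevi\'c, and S.~Schmid.
Practical validity conditions for Byzantine-tolerant federated learning.
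arXiv:2605.15887, 2026.

\bibitem{jungle}
E.~M. El-Mhamdi, S.~Farhadkhani, R.~Guerraoui, A.~Guirguis, L.-N. Hoang, and S.~Rouault.
Collaborative learning in the jungle (decentralized, Byzantine, heterogeneous, asynchronous and nonconvex learning).
In \emph{NeurIPS}, pages 25044--25057, 2021.

\bibitem{mallows}
C.~L. Mallows and D.~Richter.
Inequalities of Chebyshev type involving conditional expectations.
\emph{Annals of Mathematical Statistics}, 40(6):1922--1932, 1969.

\bibitem{mss}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem.
\emph{Annals of Mathematics}, 182(1):327--350, 2015. arXiv:1306.3969.

\bibitem{fedavg}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data.
In \emph{AISTATS}, pages 1273--1282, 2017.

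\bibitem{interval}
D.~Melnyk and R.~Wattenhofer.
Byzantine agreement with interval validity.
In \emph{SRDS}, pages 251--260, 2018.

\bibitem{mendes}
H.~Mendes, M.~Herlihy, N.~Vaidya, and V.~K. Garg.
Multidimensional agreement in Byzantine systems.
\emph{Distributed Computing}, 28(6), 2015.

\bibitem{ballvalidity}
T.~Milentijevi\'c and S.~Schmid.
Fast multidimensional approximate agreement with optimal resilience using ball validity.
arXiv:2609.07599, 2026.

\bibitem{pease}
M.~Pease, R.~Shostak, and L.~Lamport.
Reaching agreement in the presence of faults.
\emph{Journal of the ACM}, 27(2), 1980.

\bibitem{yin}
D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett.
Byzantine-robust distributed learning: Towards optimal statistical rates.
In \emph{ICML}, 2018. arXiv:1803.01498.

\end{thebibliography}

\end{document}
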